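# Log-Concave Ridge Search Stops Short of Smooth Ridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of the log-concave ridge search of Strähl (2020), and of its smoothed version, for ridges of codimension one in $\mathbb R^d$. We assume a Gaussian kernel, an eigengap, a log-density with bounded derivatives of orders two to four, and a bandwidth $h=n^{-a+o(1)}$ with $0<a<1/(d+4)$. Spurious fixed points fill the region where the slope across the ridge is below a constant times $\rho=(\log n/(nh^{d+5}))^{1/5}$. For nondegenerate spherical ridges, the Hausdorff error of the fixed point set has exact order $h^2+\min(\rho,1)$. So no such bandwidth beats the rate $(\log n/n)^{2/(d+15)}$, whereas the fixed points of subspace constrained mean shift attain $(\log n/n)^{2/(d+8)}$. For a range of stopping tolerances we also follow the iteration itself. If $a>1/(d+5)$, it moves every starting point in the region considered by only $o(h)$. If $1/(d+20)<a<1/(d+7)$, we find the slope at which it halts on its way to a nondegenerate ridge point, with its exact constant.

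## 1 Introduction

### 1.1 From Mean Shifts to Mode Shifts

A density ridge consists of points that are modes in the directions in which the density bends down most. Ozertem and Erdogmus (2011) search for such points with the subspace constrained mean shift (SCMS). Genovese et al. (2014) show that the ridge of a kernel estimator converges at rate $(\log n/n)^{2/(d+8)}$ in Hausdorff distance. Convergence of search algorithms is studied by Qiao and Polonik (2025) and Qiao (2026).

Strähl (2020) proposes the log-concave ridge search (LCRS). It projects the kernel-weighted sample onto its direction of least variance, fits a log-concave density, and moves to the mode of the fit. A smoothed version (sLCRS) first convolves the fit with a Gaussian density. That paper shows that the direction is consistent if $nh^{d+4}\to\infty$, and its examples suggest that both algorithms are robust to the bandwidth. It gives no rate for the estimated ridge, and we know of none in later work.

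The closest theory concerns a single log-concave fit to an unweighted sample. Dümbgen and Rufibach (2009) obtain the uniform rate $(\log n/n)^{2/5}$ for the log-density. Balabdaoui et al. (2009) obtain the rate $n^{-1/5}$ for the mode. In LCRS the fit is repeated on the same data, with weights and directions that depend on all earlier steps.

We show that this iteration gets trapped. The heuristic is as follows. Where the log-density has slope $F$ across the ridge, the population step is about $h^2F$. The fitted mode sits at a kink of the fit, and a strong kink holds the mode in place while the window moves. The strongest kinks on the path absorb steps of order $h(\log n/(nh^d))^{1/5}$. The search therefore ends once $h^2F$ has dropped to this size.

Our proofs use the knot gap argument of Groeneboom et al. (2001) and Balabdaoui et al. (2009). The constant comes from an extremal problem of the kind solved by Dümbgen (2003) for function values. We also borrow Caccioppoli's cutoff argument and the idea of Strassen's functional law of the iterated logarithm.

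### 1.2 Definitions and Assumptions

**Density function.** Let $X_1,\dots,X_n$ be independent with density $f=e^\ell$ on $\mathbb R^d$, $d\ge2$, and let $W$ be a compact set. We assume:

- **(A1)** $\ell\in\mathcal C^4(\mathbb R^d)$, and its partial derivatives of orders 2, 3 and 4 are bounded.
- **(A2)** On a compact neighbourhood $U$ of $W$, the smallest eigenvalue of $D^2\ell$ is simple and negative.

Let $v(x)$ be a corresponding unit eigenvector, and put $F=v^\top D\ell$. The ridge is $R=\{x\in U:F(x)=0\}$. Signs of eigenvectors are chosen continuously along the paths we consider.

**Kernel and directions.** Let $K$ be the density of a standard Gaussian vector $Z$, and $\phi$ its univariate version. Put $K_h=h^{-d}K(\cdot/h)$ and $f_h=K_h*f$, and let $\hat f_h$ be the kernel density estimator. The conditional covariance matrix of Strähl (2020) and its empirical version equal
$$h^2I+h^4D^2\log f_h(x)\qquad\text{and}\qquad h^2I+h^4D^2\log\hat f_h(x).$$
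We write $v_h(x)$ and $\hat v(x)$ for their directions of least variance.

**Projected weighted distribution.** For a unit vector $u$ define the measure
$$Q_{x,u}(B)=\frac1{nf_h(x)}\sum_{i=1}^nK_h(X_i-x)\,1\{u^\top(X_i-x)/h\in B\}.$$
Its expectation $G_{x,u}$ has the probability density
$$g(z)=e^{\psi(z)}=\phi(z)\frac{A(x+hzu,u)}{f_h(x)},\qquad A(x,u)=\mathbb E f\big(x+h(I-uu^\top)Z\big).$$
Put $F_h(x,u)=u^\top D_x\log A(x,u)$ and $F_h(x)=F_h(x,v_h(x))$. Then $\psi'(0)=hF_h(x,u)$, so $\{F_h=0\}$ is the population target of LCRS. We will see that $F_h=F+O(h^2)$.

**Bandwidth.** We assume:

- **(B1)** $h=n^{-a+o(1)}$ is deterministic, with $0<a<1/(d+4)$.

Three scales will appear:
$$\delta=\Big(\frac{\log n}{nh^d}\Big)^{1/5},\qquad \rho=\frac\delta h=\Big(\frac{\log n}{nh^{d+5}}\Big)^{1/5},\qquad \omega=h+\delta+\frac{\delta^{5/2}}{h^2}.$$
Under (B1), $\omega$ tends to zero like a power of $n$.

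## 2 Algorithms

### 2.1 Log-Concave Ridge Search

**Finding the mode.** Let $\hat\theta$ maximize $\int\theta\,dQ_{x,u}-\int e^\theta$ over concave functions $\theta$, and put $\hat g=e^{\hat\theta}$. The normalizing factor in $Q_{x,u}$ only adds a constant to $\hat\theta$. Let $\gamma^2$ be the variance of $Q_{x,u}$ minus that of $\hat g$, both normalized to mass one. Let $e^{\theta^*}$ be the convolution of $\hat g$ with $\mathcal N(0,\gamma^2)$. From now on, $\theta$ means $\hat\theta$ for LCRS and $\theta^*$ for sLCRS. All results hold for both.

**Iteration.** Let $m(x)$ be $h$ times any maximizer of $\theta$ for $u=\hat v(x)$. A *run* from $x_0$ is the sequence
$$x_{k+1}=x_k+m(x_k)\hat v(x_k),$$
stopped after the first step with $|m(x_k)|\le\mathrm{tol}$. For statements on runs we assume:

- **(B2)** $\mathrm{tol}=\eta h\delta$, where $\omega^{1/50}\le\eta\to0$.

An example is $\eta=1/\log n$. The *fixed point set*
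$$\hat R=\{x\in U: 0\text{ maximizes }\theta\text{ for }u=\hat v(x)\}$$
does not involve a tolerance.

### 2.2 Where the Search Stops

**Spurious ridge points.** The first theorem describes the region in which the search comes to rest.

**Theorem 1.** *Suppose (A1–2) and (B1–2) hold, and let $b>0$. There are constants $c,C>0$ such that, with probability tending to one:*

1. *$|F_h(x)|\le C\rho$ for every $x\in W$ with $x\in\hat R$ or $|m(x)|\le\mathrm{tol}$.*
2. *For every $x_0\in W$ with $|F_h(x_0)|\le c\rho$, the run from $x_0$ stops after a path of length at most $h\delta n^b$. Moreover, $\hat R$ has a point within this distance of $x_0$.*

For small $b$, the length $h\delta n^b$ is both $o(\rho)$ and $o(h)$. If $a>1/(d+5)$, then $\rho\to\infty$, and part 2 covers all of $W$. In that case the direction is consistent, but the algorithm essentially returns its starting point and $\hat R$ becomes dense in $W$.

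**The critical slope.** Define
$$\rho_*(x)=\left(\frac{180\,(2\sqrt3-3)\,\log(1/h)}{(4\pi)^{(d-1)/2}\,f(x)\,nh^{d+5}}\right)^{1/5}.$$

**Theorem 2.** *Suppose (A1–2) and (B1–2) hold with $1/(d+20)<a<1/(d+7)$.*

1. *Let $0<\varepsilon<1$. With probability tending to one, every run from a point $x_0\in W$ with $|F_h(x_0)|\le(1-\varepsilon)\rho_*(x_0)$ stops after a path of length at most $\varepsilon\rho$.*
2. *Let an integral curve of $v$ in the interior of $W$ lead from a fixed point $x_0\notin R$ to $x_\infty\in R$. Suppose that $F>0$ on the curve before $x_\infty$, and that $v^\top DF(x_\infty)<0$. Then the run from $x_0$ stops with probability tending to one, and its output $\hat x$ satisfies*
$$\hat x\to_p x_\infty,\qquad F_h(\hat x)/\rho_*(x_\infty)\to_p1.$$

Thus the error relative to the population target is systematic. It has a deterministic size and points towards the starting point.

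**Threshold intervals.** As a measure of uncertainty, Strähl (2020) reports the segment through $\hat x$ on which $\hat g$ exceeds a fixed fraction of its maximum. By Lemma 4 below, this segment has length $O(h)$. In the setting of Theorem 2.2, suppose that $nh^{d+10}/\log n\to0$, that is, $\rho/h\to\infty$. Since $F$ is Lipschitz and $F_h=F+O(h^2)$, the segment then misses $R$ with probability tending to one.

## 3 Example

### 3.1 Circle Data

Suppose that (A1) holds and $\ell(x)=\ell_o(\|x\|)$, with $\ell_o'(r_0)=0>\ell_o''(r_0)$ for some $r_0>0$. Take for $W$ and $U$ sufficiently thin shells around the sphere of radius $r_0$. Then (A2) holds, $v$ is radial, and $R$ is this sphere.

The circle data of Strähl (2020) are of this form. They are uniform on a circle of radius $r$, with $\mathcal N(0,\beta^2I_2)$ noise added, and we take $r/\beta>\sqrt2$. Up to constants, the derivatives in (A1) are cumulants of bounded random vectors. Further,
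$$\ell_o'(t)=\frac t{\beta^2}\Big(\frac{r^2}{\beta^2\,q(rt/\beta^2)}-1\Big),\qquad q(t)=\frac{tI_0(t)}{I_1(t)},$$
with modified Bessel functions $I_0,I_1$. The function $q$ is convex and strictly increasing with $q(0+)=2$ (Simpson and Spector, 1984). This gives a radius $r_0$ as required.

**Corollary 3.** *For such a spherical ridge, under (B1), there are $c,C>0$ such that, with probability tending to one,*
$$c\big(h^2+\min(\rho,1)\big)\le\operatorname{Haus}(\hat R\cap W,R)\le C\big(h^2+\min(\rho,1)\big).$$
*Under the assumptions of Theorem 2, the run from a fixed interior point of $W$ off the sphere returns $\hat x$ with*
$$\|\hat x\|=r_0-\frac{(d-1)h^2}{2r_0}\pm\frac{\rho_*}{|\ell_o''(r_0)|}+o_p(h^2+\rho).$$
*Here $\rho_*$ is evaluated on the sphere, and the plus sign applies to starting points outside it.*

**Results.** Among the bandwidths in (B1), $\hat R$ is consistent exactly when $nh^{d+5}/\log n\to\infty$. The best choice is $h\asymp(\log n/n)^{1/(d+15)}$, with error of order $(\log n/n)^{2/(d+15)}$.

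The log-concave fit preserves the mean. Replacing its mode by its mean therefore gives exactly the SCMS step, in the same direction $\hat v$. The fixed points of that step solve $\hat v^\top D\log\hat f_h=0$. By Lemma 3 below, the left side equals $F+O(h^2+\delta^{5/2}h^{-2})$, which yields the known rate $(\log n/n)^{2/(d+8)}$. In the plane the two exponents are $2/17$ and $1/5$.

### 3.2 Discussion

The entire loss in rate comes from the mode step. The smoothing in sLCRS does not help, because $\gamma$ is of smaller order than the scale $\delta$ of the traps.

Our lower bounds concern these two algorithms and are not minimax bounds. They are for a fixed smooth density and a shrinking deterministic bandwidth. They do not contradict the simulations of Strähl (2020), where the bandwidth exceeds the width of the filament. For tolerances below the range (B2), the statements on $\hat R$ remain valid, but we do not prove that runs terminate. The exponent $1/50$ has not been optimized.

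## A Auxiliary Results

Constants $c,C$ may change from line to line. They do not depend on $n$, on the sample, on $x\in U$ or on $u$. Throughout, $n$ is sufficiently large, and derivatives of piecewise smooth functions are right derivatives.

### A.1 Local Fits

Define
$$w_*(t)=\begin{cases}\frac12\big(t+\frac2{\sqrt3}\big)\big(t+\frac1{\sqrt3}\big),&-\frac2{\sqrt3}\le t\le0,\\[2pt] \frac12(t-1)^2-\frac16,&0\le t\le1+\frac1{\sqrt3},\\[2pt] 0,&\text{otherwise.}\end{cases}$$
For $\mu>0$ put $w_\mu(t)=\mu^2w_*(t/\mu)$. Integration gives $\|w_\mu\|_2^2=J\mu^5$ with $J=(3+2\sqrt3)/135$.

**Lemma 1.** *The function $w_\mu$ minimizes $\|w\|_2$ among all $w$ such that $w(t)-t^2/2$ is concave and $w'(0+)\le-\mu$.*

*Proof.* By scaling, let $\mu=1$. The function $w_*$ is admissible, since $w_*'(0+)=-1$ and its slope jumps downwards at all three break points.

On each of its two pieces, $w_*=y(y-p)/2$, where $y$ is the distance to the outer endpoint. Here $p=1/\sqrt3$ on the left and $p=2/\sqrt3$ on the right. On each piece put $\Lambda=y^3(2p-y)/24\ge0$. Then $\Lambda''=-w_*$, and $\Lambda=\Lambda'=0$ at the outer endpoints. Also $\Lambda(0-)=0$ and $\Lambda'(0-)=\Lambda'(0+)=-1/(9\sqrt3)$.

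For admissible $w$, the difference $\bar w=w-w_*$ is concave on each piece, and $\bar w'(0+)\le0$. Integrating by parts twice over the two open pieces gives
$$\int w_*\bar w=-\Lambda(0+)\bar w'(0+)-\int\Lambda\,d\bar w'\ge0 .$$
Hence $\|w\|_2\ge\|w_*\|_2$. ∎

Fix a constant $C_0\ge1$. A triple $(w,H,e)$ of functions on an interval is a *local fit* if:

- $|w|,|w'|\le C_0$, and $d\nu=dt-dw'$ is a nonnegative measure;
- $H\ge0$ is locally Lipschitz, vanishes on the support of $\nu$, and has a zero in every closed subinterval of length $C_0$;
- $e$ has locally bounded variation, and $dH'=de-w\,dt$.

For large $C_0$, the triple $(w_\mu,0,\int_0^{\cdot}w_\mu)$ is an example.

**Lemma 2.** *Consider two local fits $(w_i,H_i,e_i)$, $i=0,1$, on $[-L,L]$, with $L\ge48C_0$. If $e_0-e_1$ oscillates by at most $\kappa\le1/L$, then*
$$\sup_{|t|\le L/20}|w_0(t)-w_1(t)|\le C(\kappa L+1/L)^{1/3}.$$

*Proof.* Let bars denote differences, and assume $|\bar e|\le\kappa$. We have $\bar H\le0$ at zeros of $H_0$ and $\bar H\ge0$ at zeros of $H_1$. So $\bar H$ has two distinct zeros in every interval $I$ of length $3C_0$. Between them $\bar H'$ has mean zero, whence
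$$|\bar H|+|\bar H'|\le C\Big(\kappa+\int_I|\bar w|\Big)\quad\text{on }I.$$
Moreover, $\bar H\,d\bar w'=H_0\,d\nu_1+H_1\,d\nu_0\ge0$.

For $3C_0\le r\le L/4$, take a smooth $\chi$ with values in $[0,1]$, equal to one on $[-r,r]$ and supported in $[-2r,2r]$, with $|\chi'|+|\chi''|\le C/r$. Integration by parts gives
$$0\le\int\chi\bar H\,d\bar w'=\int\bar w(\chi''\bar H+2\chi'\bar H')\,dt+\int\chi\bar w\,d\bar e-\int\chi\bar w^2\,dt .$$
The middle term is at most $\kappa\int|(\chi\bar w)'|\le C\kappa r$. With $E(r)=\int_{-r}^r\bar w^2$, we obtain
$$E(r)\le C\kappa r+CE(4r)/r .$$
Starting from $E(L)\le CL$, two applications give $E(L/16)\le C(\kappa L+1/L)$. The claim follows because $\bar w$ is bounded and Lipschitz. ∎

### A.2 Bias and Noise

Since $D^2\ell$ is bounded, $1=\int f\ge cf(x)\exp(c\|D\ell(x)\|^2)$. Hence $f$ and its derivatives up to order four are bounded. Taylor expansion and the eigengap give, on $U$,
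$$v_h-v=O(h^2),\quad Dv_h-Dv=O(h),\quad D^2v_h=O(1),\quad F_h(x,u)-u^\top D\ell(x)=O(h^2).\tag{1}$$
The first derivatives of the last difference with respect to $(x,u)$ are $O(h)$. Furthermore,
$$\psi'(0)=O(h),\qquad \sqrt{2\pi}\,g(0)=1+O(h),\qquad\sup_{z\in\mathbb R}|\psi''(z)+1|\le Ch^2.\tag{2}$$
For the last bound, write $\partial_u^2\log A(x',u)=\mathbb E\,\partial_u^2\ell+\operatorname{Var}(\partial_u\ell)$. Here $\ell$ is evaluated at $x'+hy$, and $y\in u^\perp$ has density proportional to $K(y)f(x'+hy)$. The logarithm of this density has Hessian at most $-I/2$. By the Brascamp–Lieb inequality, the variance is $O(h^2)$, uniformly in $x'\in\mathbb R^d$.

Define the rescaled noise
$$e_{x,u}(t)=\sqrt{2\pi}\,\delta^{-3}(Q_{x,u}-G_{x,u})\big((0,\delta t]\big),$$
with the usual sign convention for $t<0$.

**Lemma 3.** *There are events $\Omega_n$, with probability tending to one, on which the following holds for $x,x'\in U$ and all unit vectors $u,u'$.*

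*(a) $|\partial^\alpha\hat f_h-\partial^\alpha f_h|\le C\delta^{5/2}h^{-|\alpha|}$ for $|\alpha|\le3$. Consequently,*
$$\|\hat v-v_h\|\le C\delta^{5/2}h^{-2}=o(\rho),\qquad\|D\hat v\|\le C\omega/h .$$

*(b) For every interval $I$,*
$$|(Q_{x,u}-G_{x,u})(I)|\le C\big(\delta^{5/2}\min(1,|I|)^{1/2}+\delta^5\big).$$
*In particular, $|e_{x,u}(t)-e_{x,u}(t')|\le C(|t-t'|^{1/2}+\delta^2)$.*

*(c) Let $L\ge1$ and $\delta\le\kappa\le1$. Suppose $\|x'-x\|\le\kappa h$ and $\|u'-u\|\le\kappa\delta$, and put $s=u^\top(x'-x)/(h\delta)$. Then $e_{x',u'}(t-s)-e_{x,u}(t)$ oscillates by at most $C\sqrt{\kappa L}$ for $|t|\le L$.*

*Proof.* Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. We use the relative Vapnik–Chervonenkis inequality (see Boucheron et al., 2005, Section 5.1). For a VC class, with probability tending to one, all its sets $S$ satisfy
$$|P_n(S)-P(S)|\le C\Big(\sqrt{P(S)\log n/n}+\log n/n\Big).$$
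Apply this to intersections of boxes with sets $B$ that are Boolean combinations of four half-spaces.

Each $\partial^\alpha K$, $|\alpha|\le3$, is a finite signed sum of disjointly supported products of bounded, nonnegative, unimodal functions of one coordinate. Each product is a mixture of indicators of boxes, with bounded total weight. Integrate the inequality over this mixture and use Jensen's inequality. Since $f$ is bounded and $|\partial^\alpha K(y)|\le Ce^{-\|y\|^2/8}$, we get for all $x\in\mathbb R^d$
$$\Big|\int_B h^{-d}(\partial^\alpha K)\Big(\frac{y-x}h\Big)(P_n-P)(dy)\Big|\le C\Big(\delta^{5/2}\,\mathbb P(x+2hZ\in B)^{1/2}+\delta^5\Big).\tag{3}$$
Taking $B=\mathbb R^d$ gives (a), by the eigengap. Note that $\delta^{5/2}=o(h^2)$ implies $\delta^{5/2}h^{-2}=o(\rho)$. Taking a slab gives (b).

For (c), an increment of each process corresponds to a slab. The symmetric difference of the two slabs has probability $O(\kappa\delta)$ under $x'+2hZ$. By (3), exchanging the slabs changes the increment by $O(\sqrt\kappa)$. Next, move the centre of the kernel from $x'$ to $x$. By (3) with $|\alpha|=1$, this changes it by $O(\kappa\sqrt L)$. Replacing $f_h(x')$ by $f_h(x)$ contributes $O(\kappa h\sqrt L)$. ∎

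From now on we work on $\Omega_n$.

### A.3 The Weighted Log-Concave Fit

We use two results of Dümbgen et al. (2011). Write $Q=Q_{x,u}$, $G=G_{x,u}$, and
$$H^o(z)=\int(z-y)_+\,\big(Q(dy)-\hat g(y)\,dy\big).$$

- By their Theorem 2.7, $H^o\ge0$. It vanishes at the knots of $\hat\theta$ and outside the convex hull of the support of $Q$. At a knot $z$ it follows that $|H^{o\prime}(z\pm)|\le Q(\{z\})\le C\delta^5$.
- By their Theorem 2.15, if probability measures converge in Wasserstein-1 distance to a nondegenerate limit, then their log-concave fits converge in $L^1$. They also converge locally uniformly in the interior of the support of the limiting fit.

**Lemma 4.** *Uniformly in $x\in U$ and $u$:*

*(a) $\hat\theta\to\log\phi$ locally uniformly.*

*(b) On $[-1/4,1/4]$, the knots of $\hat\theta$ are at most $C\delta$ apart, $|\hat\theta-\psi|\le C\delta^2$, and $|\hat\theta'-\psi'|\le C\delta$.*

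*(c) $\gamma^2\le C\delta^{5/2}\log^2n$, and $|\theta^*-\hat\theta|\le C\delta^{9/4}\log n$ on $[-1/8,1/8]$.*

*Proof.* (a) Let $I_n=[-\log n,\log n]$. The integrals of $1+z^2$ outside $I_n$ under $Q$ and $G$ are smaller than any power of $1/n$. For $Q$ this holds because an observation projected to $z$ has $K_h(X_i-x)\le h^{-d}e^{-z^2/2}$. By Lemma 3(b) and (2), the normalized measure $Q$ tends to $\mathcal N(0,1)$ in Wasserstein-1 distance, uniformly. This proves (a). In particular, $\hat\theta\le0$ everywhere, and $\hat\theta$ has knots in $[-1/2,-2/5]$ and in $[2/5,1/2]$.

(b) Let $z_1<z_2$ be consecutive knots in $[-1/2,1/2]$, with distance $r$ and midpoint $z_0$. Put $\Delta(z)=|z-z_0|-r/4$ and integrate over $(z_1,z_2)$. Integration by parts gives
$$\int\Delta\,(dQ-\hat g\,dz)=2H^o(z_0)+O(r\delta^5)\ge-Cr\delta^5 .$$
We have $\Delta=V''$ for $V=ry^2/8-y^3/6\ge0$, where $y$ is the distance to the nearer endpoint. On this interval $\hat g''\ge0$, while $g''\le-c$ by (2). Thus $\int\Delta(\hat g-g)=\int V(\hat g''-g'')\ge cr^4$. With Lemma 3(b),
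$$cr^4\le\int\Delta\,d(Q-G)+Cr\delta^5\le Cr(\delta^{5/2}r^{1/2}+\delta^5),$$
so $r\le C\delta$.

Every subinterval of $[-2/5,2/5]$ of length $C\delta$ therefore contains two knots at least $\delta$ apart. Between them, $\int(\hat g-g)=O(\delta^3)$, by Lemma 3(b) and the bound on $H^{o\prime}$ at knots. So the subinterval contains a point where $|\hat\theta-\psi|\le C\delta^2$.

The function $\hat\theta-\psi-z^2$ is concave. Compare its derivative at $z$ with its slopes between two such points to the left of $z$, and two to the right, each pair at least $\delta$ apart. This gives $|\hat\theta'-\psi'|\le C\delta$ on $[-1/3,1/3]$, and (b) follows.

(c) The measures $Q$ and $\hat g\,dz$ have the same mean and the same mass $Q(\mathbb R)=1+O(\delta^{5/2})$. Since $\int H^o\,d\hat\theta'=0$ and $\psi''\le-1/2$, integration by parts gives
$$\frac{Q(\mathbb R)\gamma^2}4=\frac12\int H^o\le\int(\hat\theta-\psi)\,(dQ-\hat g\,dz)\le\int(\hat\theta-\psi)\,dQ+C\delta^{5/2}.$$
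The last step uses $(\hat\theta-\psi)\hat g\ge\hat g-g$.

Outside $I_n$ we have $\hat\theta-\psi\le C(1+z^2)$, so that part is negligible. On $I_n$, bound $\hat\theta$ by $\tilde\theta=\max(\hat\theta,-\log^2n)$. There $\tilde\theta-\psi$ has supremum norm and total variation $O(\log^2n)$. Hence
$$\int_{I_n}(\tilde\theta-\psi)\,dQ\le\int_{I_n}(e^{\tilde\theta}-g)+C\delta^{5/2}\log^2n\le C\delta^{5/2}\log^2n .$$
This proves the bound on $\gamma^2$.

Finally, let $|z|\le1/8$ and $Y\sim\mathcal N(0,\gamma^2)$. Then $e^{\theta^*(z)-\hat\theta(z)}=\mathbb E\,e^{\hat\theta(z+Y)-\hat\theta(z)}$. For $|Y|\le1/8$, the integrand is $1+\psi'(z)Y+O(Y^2+\delta|Y|)$ by (b). The complementary event has probability $O(\gamma^2)$, and the integrand is bounded on it. Thus $|\theta^*-\hat\theta|\le C(\gamma^2+\gamma\delta)$. ∎

**Rescaling.** Let $\delta M$ be a maximizer of $\theta$, and put $\tau=F_h(x,u)/\rho$. For $u=\hat v(x)$, we have $m(x)=h\delta M$ and $\tau=F_h(x)/\rho+o(1)$.

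The function $\theta$ is concave and within $C\delta^2$ of $\psi$ on $[-1/8,1/8]$. By (2), its maximizers are within $C\delta$ of the maximizer of $\psi$. Therefore
$$|M-\tau|\le C(1+h^2|\tau|).\tag{4}$$
Put $L_n=\omega^{-1/8}$ and
$$w_{x,u}(t)=\delta^{-2}\big(\hat\theta(\delta t)-\psi(0)\big)-\tau t+t^2/2,\qquad H_{x,u}(t)=\sqrt{2\pi}\,\delta^{-4}H^o(\delta t).$$
By (2) and Lemma 4(b), on $[-2L_n,2L_n]$ both $w_{x,u}$ and its derivative are bounded, and
$$\sqrt{2\pi}\,\delta^{-2}(\hat g-g)(\delta t)=w_{x,u}(t)+O(\omega L_n).$$
Consequently,
$$(w_{x,u},H_{x,u},\tilde e)\text{ is a local fit on }[-2L_n,2L_n]\text{ for some }\tilde e=e_{x,u}+O(\omega^{3/4}).\tag{5}$$
If $\tau$ is bounded, then so is $M$, and Lemma 4(c) shows that
$$M\text{ maximizes }\ w_{x,u}(t)+\tau t-t^2/2\ \text{ on }[-2L_n,2L_n]\text{ up to an error }O(\omega^{1/24}).\tag{6}$$

## B Proofs

### B.1 Traps

**Lemma 5.** *Assume (B2), and let $C'>0$. Suppose a run has an iterate $x$ in the interior of $U$, at a fixed positive distance from its boundary, with $|\tau|\le C'$ and $M>\eta$. Then the value $M'$ at the next iterate satisfies $M'\ge-\eta$.*

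So in this region a run cannot reverse its direction before it stops.

*Proof.* Let $u=\hat v(x)$, $x'=x+h\delta Mu$ and $u'=\hat v(x')$. By (4) and Lemma 3(a), $\|x'-x\|\le C\omega h$ and $\|u'-u\|\le C\omega\delta$. By (1), $\tau'=\tau+O(\omega)$.

Lemma 3(c) and (5) allow us to apply Lemma 2 with $L=L_n$ and $\kappa=C\omega^{7/16}$. We obtain
$$w_{x',u'}(t-M)=w_{x,u}(t)+O(\omega^{1/24})$$
for bounded $t$. Put $\Psi(t)=w_{x,u}(t)+\tau t-t^2/2$. By (6), on bounded sets and up to errors $O(\omega^{1/24})$, the point $M$ maximizes $\Psi(t)$ and the point $M+M'$ maximizes $\Psi(t)+Mt$. Comparing the values at these two points and adding the inequalities gives
$$MM'\ge-C\omega^{1/24}>-\eta^2 .$$
This proves the claim. ∎

Call a pair $(y,u)$ a *$(\mu,L,\kappa)$-trap* if
$$\Big|e_{y,u}(t)-\int_0^tw_\mu\Big|\le\kappa\quad\text{for }|t|\le L .$$
In the next two lemmas, $\mu$ ranges over a fixed compact subset of $(0,\infty)$.

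**Lemma 6.** *Given $\varepsilon,C'>0$, there are $L\ge1$ and $\kappa>0$ with the following property. Let $(y,u)$ be a $(\mu,L,\kappa)$-trap. Suppose that*
$$\|x-y\|\le\kappa h,\qquad\|u'-u\|\le\kappa\delta,\qquad s:=\frac{u^\top(x-y)}{h\delta}\le\frac\varepsilon2,$$
*and that $\tau$ at $(x,u')$ lies in $[-C',\mu-\varepsilon]$. Then every choice of $M$ at $(x,u')$ satisfies $s+M\,u^\top u'\le\varepsilon/4$.*

*Proof.* By (4), $|M|\le C_1$ for some constant $C_1$, so we may assume $s\ge-C_1$. Choose $L$ large and then $\kappa$ small. By Lemma 3(c), (5) and Lemma 2,
$$|w_{x,u'}(t-s)-w_\mu(t)|\le\varepsilon^2/100\quad\text{for }|t|\le2C_1+\varepsilon .$$
By (6), the value of $w_\mu(t)-t^2/2+(\tau+s)t$ at $t=s+M$ is at least its value at zero minus $\varepsilon^2/50+o(1)$. This function is concave, and its right slope at zero is $-\mu+\tau+s\le-\varepsilon/2$. Hence $s+M\le\varepsilon/5$. The claim follows since $u^\top u'\to1$. ∎

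Put $\sigma^2(y)=(4\pi)^{-(d-1)/2}/f(y)$.

**Lemma 7.** *Fix $L,\kappa,b,\varepsilon>0$. Consider at least $n^{b-\varepsilon/4}$ deterministic pairs $(y_j,u_j)$, with $y_j\in U$ and $J\mu^5/(2\sigma^2(y_j))\le b-\varepsilon$. Suppose that the sets*
$$B_j=\{y:|u_j^\top(y-y_j)|\le Lh\delta,\ \|y-y_j\|\le h\log n\}$$
*are disjoint. Then the probability that $\Omega_n$ occurs and no pair is a $(\mu,L,\kappa)$-trap is at most $\exp(-n^{\varepsilon/2})$.*

*Proof.* Divide $[-L,L]$ into a fixed even number of intervals $I_i$ of small length $\lambda$, and put $c_i=\int_{I_i}w_\mu$. By Lemma 3(b), a pair is a trap on $\Omega_n$ once each increment $Y_i$ of $e_{y_j,u_j}$ over $I_i$ lies in a small fixed neighbourhood of $c_i$. We may omit the observations outside $B_j$ from $Y_i$, and their contribution from its centring. This changes $Y_i$ by a deterministic $o(1)$.

Replace the sample by a Poisson process with intensity $nf$. The $Y_i$ are then independent over both $i$ and $j$. Each is a centred Poisson integral of a function bounded by $C\delta^2/\log n$. Since $\phi(0)^2=1/(2\pi)$ and $\int\phi^2=(4\pi)^{-1/2}$, its variance is
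$$(1+o(1))\,\frac{2\pi\delta^{-6}}{nh^df(y_j)}\cdot\frac{\lambda\delta\,(4\pi)^{-(d-1)/2}}{2\pi}=(1+o(1))\frac{\lambda\sigma^2(y_j)}{\log n}.\tag{7}$$
Hence $(\log n)^{-1}\log\mathbb E\exp(\xi Y_i\log n)=\xi^2\lambda\sigma^2(y_j)/2+o(1)$ for each real $\xi$.

By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $Y_i$ falls into the given neighbourhood with probability at least $n^{-c_i^2/(2\lambda\sigma^2(y_j))-o(1)}$. Uniformity follows by passing to subsequences. As $\sum_ic_i^2/\lambda\le J\mu^5$, each pair succeeds with probability at least $n^{-b+\varepsilon-o(1)}$.

All pairs therefore fail with probability at most $\exp(-n^{3\varepsilon/4-o(1)})$. Conditioning on there being exactly $n$ points multiplies this bound by at most $C\sqrt n$. ∎

This bound permits a union over polynomially many families of pairs. That is how we handle the dependence of the path on the data.

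### B.2 Algorithms

**Proof of Theorem 1.** Part 1 follows from (4).

For part 2 we may assume that $\omega n^{2b}\to0$. It suffices to prove the bound $Ch\delta n^b$, since $b$ can then be halved. Choose $\mu>0$ with $J\mu^5/(2\sigma^2)\le b/2$ on $U$, and put $c=\mu/2$. Take $L,\kappa$ from Lemma 6 with $\varepsilon=\mu/4$ and $C'=\mu$.

Take a net of $W\times\mathbb S^{d-1}$ with mesh $h\delta^2$ and polynomial size. For each $(x,u)$ in the net consider the pairs
$$(x+4Ljh\delta\,u,\ u),\qquad1\le j\le n^b .$$
Their sets $B_j$ are disjoint. By Lemma 7, with probability tending to one, each of these families contains a trap.

Now let $|F_h(x_0)|\le c\rho$, and orient $\hat v(x_0)$ so that the first step is nonnegative. Let $(y,u)$ be a trap from the family of a nearest net point to $(x_0,\hat v(x_0))$. Consider the ball around $x_0$ of radius $20Lh\delta n^b=o(h)$. On this ball, Lemma 3(a) and (1) give
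$$\|\hat v-u\|\le h\delta^2+C\omega\delta n^b=o(\delta),\qquad|\tau|\le c+o(1)\le\mu-\varepsilon .$$
Put $s_k=u^\top(x_k-y)/(h\delta)$, so that $-5Ln^b\le s_0<0$.

By Lemma 5, all steps before the last have $M>\eta$, and each increases $s_k$ by at least $M/2$. By Lemma 6, $s_k$ never exceeds $\varepsilon/2$. By induction, the run stays in the ball, and it stops after a path of length at most $12Lh\delta n^b$.

For the fixed point, take the segment from $x_0$ in direction $u$ up to the point with $s=\varepsilon/2$. At its start, $\theta$ has a nonnegative maximizer. At its end, all maximizers are negative by Lemma 6.

For the given sample, $\theta$ depends continuously on the point of the segment, uniformly on $[-1/8,1/8]$. This follows from the continuity theorem in Section A.3. It also applies to $\gamma$, because the supports are uniformly bounded. So the points with a nonnegative maximizer and the points with a nonpositive maximizer form two closed, nonempty sets that cover the segment. They intersect, and by concavity a common point belongs to $\hat R$. ∎

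**Proof of Theorem 2.** In this range of $a$ we have $\rho\to0$, $h^4=o(\delta)$ and $\|\hat v-v_h\|=o(\delta)$. Put
$$\mu_*(x)=\big(4a\sigma^2(x)/J\big)^{1/5}.$$
Since $4/J=180(2\sqrt3-3)$, we have $\rho_*=(1+o(1))\mu_*\rho$.

*Step 1: runs follow deterministic curves.* Let $\Gamma_T$ be the flow of the vector field
$$v_h-\tfrac12h^2F_h\,(Dv_h)v_h ,$$
whose Lipschitz constant is bounded by (1). By (4), a step has size $m=h^2F_h(x)+o(\delta)$, and $|m|\le Ch^2$. Taylor expansion gives
$$\Gamma_m(x)=x+mv_h+\tfrac m2(m-h^2F_h)(Dv_h)v_h+O(|m|h^4)=x+m\hat v(x)+|m|\,o(\delta).$$
Put $T_k=\sum_{i<k}m(x_i)$. As long as the steps are positive, $T_k$ is bounded and the curve stays near $W$, Gronwall's inequality yields
$$\|x_k-\Gamma_{T_k}(x_0)\|=o(\delta).\tag{8}$$

*Step 2: proof of part 1.* Let $\varepsilon'>0$ be small compared with $\varepsilon$. Take $L,\kappa$ from Lemma 6, applied with $\varepsilon_1=\varepsilon\min_U\mu_*/4$ and $C'=\max_U\mu_*$.

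For each point $x$ of an $h\delta^2$-net of $W$, and for both orientations, put
$$t_j=4Ljh\delta,\qquad y_j=\Gamma_{t_j}(x),\qquad u_j=v_h(y_j),\qquad 0<t_j\le\varepsilon'\rho .$$
There are $n^{2a+o(1)}$ such pairs. Their sets $B_j$ are disjoint. Indeed, a common point of $B_i$ and $B_j$, with $i<j$, would give
$$(1+o(1))(t_j-t_i)=u_i^\top(y_j-y_i)\le2Lh\delta+C(t_j-t_i)h\log n,$$
which is impossible.

For $\mu=(1-\varepsilon/4)\mu_*(x)$ we have $J\mu^5/(2\sigma^2(y_j))=2a(1-\varepsilon/4)^5+o(1)$. By Lemma 7, with probability tending to one, every family contains a trap of this strength.

Given $x_0$, orient the field so that the first step is nonnegative. Let $(y_j,u_j)$ be a trap from the family of a nearest net point. Within distance $2\varepsilon'\rho$ of $x_0$,
$$|\tau|\le(1-\varepsilon)\mu_*(x)+C\varepsilon'+o(1)\le\mu-\varepsilon_1 .$$
There Lemma 5 shows that all steps before the last are positive. By (8), the numbers $s_k=u_j^\top(x_k-y_j)/(h\delta)$ satisfy
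$$h\delta s_k=(1+o(1))(T_k-t_j)+o(\delta).$$
Also $s_0<0$, by the choice of the mesh.

Suppose $k$ were the first index with $s_{k+1}>\varepsilon_1/2$. Then $s_k$ is bounded, so $\|x_k-y_j\|=o(\delta)=o(h)$ and $\|\hat v(x_k)-u_j\|=o(\delta)$. This contradicts Lemma 6. Hence $T_k\le\varepsilon'\rho+o(\delta)$ throughout. Every step before the last increases $T_k$ by more than tol, so part 1 follows.

*Step 3: lower bound in part 2.* By (1), the curve $\Gamma_T(x_0)$ converges to the given integral curve. Along it, $F_h$ is bounded below by a positive constant until a fixed neighbourhood of $x_\infty$ is reached. In a small such neighbourhood, $F_h$ has derivative at most $-c$ along the curve and passes through zero.

While $\tau$ is large, the steps are positive by (4). Each step changes $F_h/\rho$ by $O(h^2(1+|\tau|))$. When $\tau$ is bounded, the steps before the last remain positive by Lemma 5.

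By (8), the run therefore either stops, or reaches a first iterate with $F_h\le(1-\varepsilon)\rho_*$. At that iterate $F_h=(1-\varepsilon+o(1))\rho_*$, and part 1 applies to the rest of the run. So the run stops with $F_h(\hat x)\ge(1-C\varepsilon)\rho_*(\hat x)$. Theorem 1.1 gives $F_h(\hat x)\le C\rho$, and hence $\hat x\to_px_\infty$.

*Step 4: upper bound in part 2.* Write $\sigma=\sigma(x_\infty)$ and $\mu_*=\mu_*(x_\infty)$. Let $x'$ be the iterate at which $|M|\le\eta$, and let $u'=\hat v(x')$. By (8), $x'$ is within $o(\delta)$ of a deterministic arc of $\Gamma_T(x_0)$ of length $O(\rho)$.

Enlarge this arc by $\delta$ at both ends. Place $O(h^{-2})$ points $y_j$ on it, at time spacing $h\delta$, and put $u_j=v_h(y_j)$. Near $x'$, the map $T\mapsto v_h(\Gamma_T(x_0))^\top(x'-\Gamma_T(x_0))$ has derivative $-1+o(1)$. So for some $j$,
$$\|x'-y_j\|=o(\delta),\qquad\|u'-u_j\|=o(\delta),\qquad|u_j^\top(x'-y_j)|\le h\delta .\tag{9}$$

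Let $\zeta$ be a compactly supported step function with rational values and break points. As in (7), $\int\zeta\,de_{y_j,u_j}$ is a sum of independent centred terms of size $O(\delta^2/\log n)$. Its variance is at most $(1+o(1))\sigma^2\|\zeta\|_2^2/\log n$. Bernstein's inequality and a union bound over the $n^{2a+o(1)}$ indices give
$$\max_j\int\zeta\,de_{y_j,u_j}\le2\sqrt a\,\sigma\|\zeta\|_2+o_p(1).\tag{10}$$
By a diagonal argument we may shrink $\Omega_n$, keeping its probability tending to one, so that (10) holds on $\Omega_n$ with a deterministic $o(1)$ for each $\zeta$. We also include in $\Omega_n$ the events used in Step 3.

Suppose that for infinitely many $n$ some sample in $\Omega_n$ has $\tau\ge(1+\varepsilon)\mu_*$ at $(x',u')$. By Lemma 3(b) and (5), there is a subsequence along which $\tau$ and the shift in (9) converge, and the functions $e_{y_j,u_j}$, $w_{x',u'}$ and $H_{x',u'}$ converge locally uniformly.

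By Lemma 3(c) and (9), the limit $e$ of $e_{x',u'}$ is, up to a constant, a translate of the limit of $e_{y_j,u_j}$. By (10), it is absolutely continuous with $\|e'\|_2\le2\sqrt a\,\sigma$. The limit $(w,H,e)$ is a local fit on $\mathbb R$. In particular, $H\,d\nu=0$ passes to the limit, because $H$ converges locally uniformly and $\nu$ converges vaguely.

Now $H$ is nonnegative and continuously differentiable, so $H'=0$ at its zeros. Between any two zeros, integration by parts gives
$$\int w(e'-w)\,dt=\int w\,dH'=\int H\,dw'=\int H\,dt\ge0 .$$
There are zeros arbitrarily far out on both sides. By the Cauchy–Schwarz inequality,
$$\|w\|_2^2\le\|e'\|_2^2\le4a\sigma^2=J\mu_*^5 .$$
On the other hand, $|M|\le\eta\to0$. By (6), zero maximizes $w(t)+\tau t-t^2/2$, so $w'(0+)\le-\tau$. Lemma 1 gives $\|w\|_2^2\ge J\tau^5>J\mu_*^5$, a contradiction.

Thus $\tau\le(1+\varepsilon)\mu_*$ at $x'$ with probability tending to one. Since $\|\hat x-x'\|\le\mathrm{tol}=o(\rho)$, part 2 follows. ∎

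**Proof of Corollary 3.** By symmetry, $v_h$ is radial. Expanding $A$ and its gradient, we find at radius $r$, with the outward orientation,
$$F_h=\ell_o'(r)+\frac{(d-1)h^2}2\Big(\frac{\ell_o'(r)}r\Big)'+o(h^2).$$
By (1), the radial derivative of $F_h$ tends uniformly to $\ell_o''$, which is negative on the shell. Hence $F_h$ vanishes at a single radius
$$r_h=r_0-\frac{(d-1)h^2}{2r_0}+o(h^2),$$
and $|F_h|\asymp|r-r_h|$ on $W$.

By Theorem 1.1, $\hat R\cap W$ lies within $C\min(\rho,1)$ of the sphere of radius $r_h$. By Theorem 1.2 with small $b$, every point of that sphere is within $o(\min(\rho,1))$ of $\hat R\cap W$. This gives the upper bound.

For the lower bound, apply Theorem 1.2 to a point of radius $r_h-c'\min(\rho,1)$, with $c'>0$ small. The nearby point of $\hat R$ has distance at least $c(h^2+\min(\rho,1))$ from $R$.

The formula for $\|\hat x\|$ follows from Theorem 2.2, applied to the radial segment from the starting point to the sphere. ∎
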